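\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\y}{\bm{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\title{A Direct Proof of Truthful Recovery from Manipulated Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Milionis, Ernstberger, Bonneau, Kominers, and Roughgarden give a mechanism for
learning the private value of a ``source'' that controls the distribution of the
signals seen by several ``observers.'' Their main theorem asserts that, for an
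identifiable source, truthful reporting is a strict equilibrium, and that every
less informative equilibrium pays less in total than some truthful one. Their
proof uses a theorem of Prelec, two applications of the data processing
inequality, and a case analysis of equilibria. We give a short, self-contained
proof that replaces all of these by two identities and the inequality
$\log t\le t-1$.

Taken literally, the theorem needs two corrections, each of which we justify by a
counterexample. First, the original mechanism can leave an observer indifferent
to lying. We determine exactly when, and show that one extra payment term, of
arbitrarily small weight, restores strictness under the original hypotheses.
Second, incentives must be evaluated given the source's choice of distribution,
as a footnote to the original proof suggests. If that choice is an unrestricted
move in the game, there are identifiable sources for which no mechanism is
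strictly truthful.
\end{abstract}

\section{Introduction}

\subsection{Eliciting a Value from Manipulated Signals}

A self-interested \emph{source} knows a value $x$ that a mechanism designer would
like to learn. The only evidence comes from $n$ self-interested \emph{observers},
whose signals are drawn from a distribution that the source selects. For example,
$x$ may be the position of a server, and the signals may be response times that
the server can lengthen. \citet{MEBKR} introduced this problem. They call the
source \emph{identifiable} if no signal distribution is feasible for two
different values.

Their main result (Theorem~3.2 there) concerns a mechanism $M$ that knows neither
the prior nor the feasible distributions. Its truthful strategy profiles are
indexed by a scale $c\in(0,1]$. Assuming identifiability and a stochastic
relevance condition, the theorem makes two claims:
\begin{enumerate}
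\item For a suitable choice of feasible distributions and every $c$, the truthful
profile is a strict Bayesian Nash equilibrium.
\item Every less informative equilibrium has strictly smaller total expected
payoff than some truthful equilibrium.
\end{enumerate}
Our goal is to derive both claims directly from the payment rule.

\subsection{Our Contributions}

We analyze mechanisms $M_\eps$, $\eps\ge0$, where $M_0=M$. They all have the same
messages and the same truthful profiles, and one proof covers them all
(Theorem~\ref{thm:main}). It simplifies the original in two ways.
\begin{itemize}
\item For the first claim, we write an observer's loss from an arbitrary
deviation as a sum of four nonnegative terms. This replaces the appeal to the
truthfulness theorem of \citet{P21}.
\item For the second claim, we observe that the total truthful payoff is a
constant plus $n\log(1/c)$. The original proof also lowers $c$, as its last step,
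after classifying the competing equilibria and applying data processing twice.
That last step suffices alone, and it applies to every competing profile, whether
or not it is less informative.
\end{itemize}
We do not prove the first claim verbatim, because in that form it is false. Our
statement differs as follows.
\begin{itemize}
\item For $\eps>0$ we obtain strictness under the original hypotheses. For
$\eps=0$ we obtain the equilibrium property, the payoff comparison, and a
necessary and sufficient condition for strictness. The original hypotheses do not
imply that condition (Section~\ref{sec:fail}).
\item We condition on the source's choice of a feasible distribution, following
footnote~9 of \citet{MEBKR}, and prove the result for \emph{every} such choice.
Section~\ref{sec:ext} gives cases in which the conditioning can be dropped, and
shows that no mechanism allows it to be dropped in general.
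\end{itemize}

\subsection{Related work}

The closest work is \citet{MEBKR}. The model, the mechanism $M$, the necessity of
identifiability, the argument for the source's report, and the idea of lowering
$c$ are all theirs. We do not revisit their extensions on unconditional honesty
and collusion. \citet{Song} and \citet{Qazi} cite their characterization and
study Gaussian and repeated-game models, respectively. We know of no other proof
of the theorem.

The observers' payments in $M$ come from \citet{P21}, a descendant of the
Bayesian Truth Serum \citep{P04}. Our counterexamples concern the use of these
payments in the present model; we make no claim about Prelec's results under
their own hypotheses. The term we add is the peer prediction payment of
\citet{MRZ}, which scores the posterior implied by a report. We compute it from
the distribution announced by the source, and normalize it as in \citet{KS}.
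Using one player's forecasts in place of a known prior is also the approach of
\citet{SY}. For background on scoring rules, see \citet{GR}.

\section{Setting}

\subsection{The basic model}

There are a source and $n\ge2$ observers, all risk-neutral. A \emph{model
specification} $L$, known to the players, assigns to each $x\in\X$ a nonempty set
$L_x$ of discrete distributions over signal vectors $\y=(y_1,\dots,y_n)$. Before
the mechanism runs:
\begin{enumerate}
\item The source's value $x$ and the observers' private characteristics
$p_1,\dots,p_n$ are drawn from a common prior.
\item Knowing $x$, the source picks a distribution $\D$ that lies either in $L_x$
or outside $\bigcup_{x'}L_{x'}$.
\item A fresh sample $\y\sim\D$ is drawn, and $y_i$ is shown to observer $i$
alone. Observers do not see $x$ or $\D$.
\end{enumerate}

\begin{definition}[Source identifiability]
The source is \emph{identifiable} if the sets $L_x$ are pairwise disjoint. We
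then write $\ell(\D)$ for the value $x$ with $\D\in L_x$, and set
$\ell(\D)=\emptyset$ if there is none.
\end{definition}

A \emph{selection} fixes one $\D^x\in L_x$ for each $x$. In the \emph{reporting
game} of a selection, step~2 is fixed to $\D=\D^x$ and all messages to the
mechanism are strategic. In the \emph{unrestricted game}, step~2 is strategic
too. A Bayesian Nash equilibrium is \emph{strict} if each player, given its
private information, loses from every deviation that changes its messages with
positive probability. As comparisons between equilibria presuppose, truthful
profiles and equilibria are taken to have finite expected payoffs. Deviations may
earn $-\infty$.

We write $\D_i$, $\D_{ij}$, and $\D_{-i}$ for marginals of $\D$. When observer
$i$ is understood, $\D(\cdot\mid a)$ is the law of $\y_{-i}$ given $y_i=a$, and
$\D_j(\cdot\mid a)$ is the law of $y_j$ given $y_i=a$.

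\subsection{Example: a parity network}\label{sec:parity}

We will use a noisy version of the classical example of pairwise independent
bits. For $n=3$ and $0<\theta<1$, let
\[
Q^\theta(\y)=\tfrac18\bigl(1+\theta(-1)^{y_1+y_2+y_3}\bigr),
\qquad \y\in\{0,1\}^3 .
\]
In the \emph{parity network}, $x$ is uniform on $\{1,2\}$, $L_x=\{Q^{x/3}\}$, and
there are no private characteristics. The source is identifiable, and both
distributions have full support. Each bit is correlated with the parity of the
other two, although every pair of bits is uniform.

\section{Main results}

For completeness, we first recall why identifiability is needed.

\begin{theorem}[Necessity; \citealp{MEBKR}]
If the source is not identifiable, then no reward $u(\hat x,\hat\D,\hat\y,L)$
makes $(x,\D^x)$ the source's unique best report against truthful observers for
every selection and every $x$.
\end{theorem}
\begin{proof}
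Select $\D^x=\D^{x'}=\D$ for some $x\ne x'$. At both values the source maximizes
the same function $(\hat x,\hat\D)\mapsto\E_{\y\sim\D}\,u(\hat x,\hat\D,\y,L)$.
Its unique maximizer cannot be both $(x,\D)$ and $(x',\D)$.
\end{proof}

From now on the source is identifiable. We use the stochastic relevance condition
of \citet{MEBKR} without change.

\begin{assumption}\label{ass}
For every $\D\in\bigcup_xL_x$, every observer $i$, and all distinct $a,b$ in the
support of $\D_i$, we have $\D(\cdot\mid a)\ne\D(\cdot\mid b)$.
\end{assumption}

Let $P$ be any strictly proper scoring rule. This means that, for each $\D$, the
map $\hat\D\mapsto\E_{\y\sim\D}P(\hat\D,\y)$ has $\D$ as its unique maximizer.

\paragraph{Mechanism $M_\eps$.} Only the source's message is shown to the other
players.
\begin{enumerate}
\item Each observer $i$ reports a signal $\hat y_i$.
\item The source announces a value $\hat x\in\X$ and a distribution $\hat\D$.
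\item Each observer $i$ sends a number $\pi_i\in(0,1]$, a vote
$\hat x_i\in\X\cup\{\emptyset\}$, and, for each $j\ne i$, a forecast $q_{ij}$,
which is a distribution over $j$'s signals.\footnote{The original mechanism names
$i$'s partner and then asks for one forecast. A strategy there specifies the same
list $(q_{ij})_{j\ne i}$. Collecting the list ensures that $q_{ji}$ is available
even when partnerships are not mutual.}
\item Each observer $i$ is given a uniformly random partner $j\ne i$ and is paid
\begin{equation}\label{eq:pay}
\log\frac{q_{ij}(\hat y_j)}{\pi_j}
-\left|\log\frac{\pi_j\,q_{ji}(\hat y_i)}{\pi_i\,q_{ij}(\hat y_j)}\right|
+\one\{\hat x_1=\dots=\hat x_n\}
+\eps\log\frac{\hat\D(\hat\y_{-i}\mid\hat y_i)}{\hat\D_{-i}(\hat\y_{-i})}\,.
\end{equation}
\item The source is paid
$P(\hat\D,\hat\y)+\one\{\hat x=\hat x_1=\dots=\hat x_n\}$.
\end{enumerate}
For $\eps=0$ the last term of \eqref{eq:pay} is omitted, which gives the original
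mechanism. An observer's payment is $-\infty$ if a probability in it is zero or
undefined. No $M_\eps$ uses the prior or $L$.

\begin{definition}[Signal-truthful profiles]
Fix a selection and $c\in(0,1]$. In the profile $\sigma_c$, the source uses
$\D^x$ and announces $(x,\D^x)$, and observer $i$ sends\footnote{If
$\hat\D_i(y_i)=0$, then $\pi_i$ and $q_{ij}$ are arbitrary. This happens only
after a deviation by the source, whose payment does not depend on them.}
\[
\hat y_i=y_i,\qquad \pi_i=c\,\hat\D_i(y_i),\qquad
\hat x_i=\ell(\hat\D),\qquad q_{ij}=\hat\D_j(\cdot\mid y_i).
\]
\end{definition}

The next definition is needed only to describe the ties that occur at $\eps=0$.

\begin{definition}[Decoys]
Let $\D_i(a)>0$. A signal $b\ne a$ is a \emph{decoy} for $a$ under $\D$ if, for
some $\lambda>0$,
\begin{equation}\label{eq:decoy}
\D_{ij}(b,t)=\lambda\,\D_{ij}(a,t)
\qquad\text{for all $j\ne i$ and all $t$ with $\D_{ij}(a,t)>0$.}
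\end{equation}
Observer $i$ \emph{has a decoy} if, given some realization $(p_i,a)$ of its
private information, some fixed $b$ is almost surely a decoy for $a$ under
$\D^x$.
\end{definition}

\begin{theorem}[Truthful equilibrium]\label{thm:main}
Let the source be identifiable. Fix any prior, any selection, and any $\eps\ge0$.
\begin{enumerate}
\item[(a)] For every $c\in(0,1]$, the profile $\sigma_c$ is a Bayesian Nash
equilibrium of the reporting game of $M_\eps$.
\item[(b)] If $\eps>0$ and Assumption~\ref{ass} holds, this equilibrium is
strict. If $\eps=0$, it is strict if and only if no observer has a decoy.
\item[(c)] Every profile with finite total expected payoff, whatever
distributions the source uses in it, pays strictly less in total than $\sigma_c$
for all sufficiently small $c$. In particular, this holds for every less
informative equilibrium.
\end{enumerate}
\end{theorem}

The proof uses Gibbs' inequality. Since $\log t\le t-1$, with equality only at
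$t=1$, any two discrete distributions satisfy
\[
\KL(\mu\,\|\,\nu):=\sum_{s:\,\mu(s)>0}\mu(s)\log\frac{\mu(s)}{\nu(s)}
\ \ge\sum_{s:\,\mu(s)>0}\bigl(\mu(s)-\nu(s)\bigr)\ \ge\ 0,
\]
and $\KL(\mu\,\|\,\nu)=0$ exactly when $\mu=\nu$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on $x$ and the characteristics, and put $\D=\D^x$. We show that each
pure deviation has a nonnegative conditional loss. After averaging over what the
player does not know, and over its own randomization, a deviation is then a best
response exactly when this loss is almost surely zero.

\medskip\noindent\emph{The source.} The report $(\hat x,\hat\D)$ earns
$\E_{\y\sim\D}P(\hat\D,\y)+\one\{\hat x=\ell(\hat\D)\}$. Only $\hat\D=\D$
maximizes the first term. Since $\ell(\D)=x$, the report $(x,\D)$ is the only one
that maximizes both.

\medskip\noindent\emph{The observers.} Suppose that observer $i$ sees $a$ and
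sends the signal $b$, the number $\pi$, the vote $z$, and forecasts $q_j$. A
truthful partner has $\pi_j\,q_{ji}(b)=c\,\D_{ij}(b,y_j)$, so the absolute value
in \eqref{eq:pay} equals
\[
A_j=\left|\log\frac{c\,\D_{ij}(b,y_j)}{\pi\,q_j(y_j)}\right|.
\]
If $\D_i(b)=0$ the payment is $-\infty$, so assume $\D_i(b)>0$. Truthful messages
give $A_j=0$. Subtract the deviating payment from the truthful one, and average
over $\y_{-i}\sim\D(\cdot\mid a)$ and the partner $j$. The denominators $\pi_j$
and $\D_{-i}(\y_{-i})$ cancel, and the loss is
\begin{equation}\label{eq:loss}
\E_j\,\KL\bigl(\D_j(\cdot\mid a)\,\|\,q_j\bigr)
\;+\;\E[A_j]\;+\;\one\{z\ne x\}
\;+\;\eps\,\KL\bigl(\D(\cdot\mid a)\,\|\,\D(\cdot\mid b)\bigr).
\end{equation}
Each term is nonnegative, which proves (a).

The first three terms vanish exactly when $q_j=\D_j(\cdot\mid a)$ for all $j$,
equation \eqref{eq:decoy} holds with $\lambda=\pi/(c\,\D_i(a))$, and $z=x$. If
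$b=a$, this forces $\lambda=1$, so all messages are truthful. A costless
deviation therefore has $b\ne a$. For $\eps>0$, Assumption~\ref{ass} then makes
the fourth term positive, so there is no such deviation. For $\eps=0$, the signal
$b$ must be a decoy. Conversely, a decoy gives zero loss with these $q_j$ and $z$
and with $\pi=c\lambda\D_i(a)$. The observer can send these messages after
hearing $(x,\D)$, and $\pi\le1$ because summing \eqref{eq:decoy} over $t$ gives
$\lambda\D_i(a)\le\D_i(b)$. This proves (b).

\medskip\noindent\emph{Total payoff.} Under $\sigma_c$ the absolute values
vanish, so $c$ enters the payments only through
$-\log\pi_j=\log(1/c)-\log\D_j(y_j)$, once per observer. The total expected
payoff $W(c)$ of $\sigma_c$ thus satisfies
\[
W(c)=W(1)+n\log(1/c).
\]
This tends to infinity as $c\to0$, which proves (c).
\end{proof}

In part (c), as in the original theorem, the truthful equilibrium depends on its
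competitor. This dependence cannot be removed. Fix a value $x_0$ and a signal
vector $\bm s$. Let the source always announce $x_0$ and the point mass at
$\bm s$. Let each observer $i$ always report $s_i$, send $\pi_i=c$, vote $x_0$,
and forecast each $s_j$ with certainty. No player can increase any term of its
payment, so this is an equilibrium. It reveals nothing, yet its total payoff also
tends to infinity as $c\to0$.

\section{Extensions}\label{sec:ext}

We now let the source deviate in its choice of distribution. The observers'
incentives under $\sigma_c$ are unaffected, so only the source has to be
reconsidered.

\subsection{When the choice of distribution can be included}

Let $G(\D)=\E_{\y\sim\D}P(\D,\y)$.

\begin{proposition}\label{prop:choice}
Fix $\eps\ge0$ and $c\in(0,1]$.
\begin{enumerate}
\item[(i)] If the source may choose only within $L_x$, then $\sigma_c$ is an
equilibrium if and only if each $\D^x$ maximizes $G$ over $L_x$.
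\item[(ii)] If each $\D^x$ is a point mass and $P(\hat\D,\y)=\log\hat\D(\y)$,
then $\sigma_c$ is an equilibrium of the unrestricted game.
\end{enumerate}
In both cases, every best response of the source picks some $\D\in L_x$ and
announces $(x,\D)$.
\end{proposition}
\begin{proof}
(i) By the source's step in the proof of Theorem~\ref{thm:main}, a choice
$\D\in L_x$ is worth $G(\D)+1$, and only the report $(x,\D)$ attains this.

(ii) The source's payment $\log\hat\D(\y)+\one\{\hat x=\ell(\hat\D)\}$ is at most
$1$, and $\sigma_c$ attains $1$. To attain it almost surely, $\hat\D$ and $\D$
must be the same point mass, lying in $L_{\hat x}$. The source can choose such a
$\D$ only if $\hat x=x$.
\end{proof}

A maximizer in (i) exists when $L_x$ is finite, but not always. Strict properness
makes $G$ strictly convex: if $\D$ is a nontrivial mixture of distinct $\D'$ and
$\D''$, then $G(\D)$ is the corresponding average of $\E_{\D'}P(\D,\y)<G(\D')$
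and $\E_{\D''}P(\D,\y)<G(\D'')$. Hence $G$ has no maximizer on the open segment
$\{Q^\theta:0<\theta<1/2\}$.

\subsection{Impossibility in the unrestricted game}

When distributions outside the model are allowed, no change of mechanism can
rescue the general statement. The reason is the familiar indifference of a player
among the pure strategies over which it mixes.

\begin{proposition}
In the parity network, take any mechanism and any equilibrium of its unrestricted
game in which the source with value $x$ chooses $\D^x=Q^{x/3}$. Then the source
with value $1$ loses nothing by keeping $\D^1$ and reporting as it would with
value $2$. In particular, $\sigma_c$ is not an equilibrium of the unrestricted
game of $M_\eps$, for any $P$, $c$, and $\eps$.
\end{proposition}
\begin{proof}
Fix the observers' strategies. Given $\y$, the source's expected payment depends
only on how it reports, since nobody else sees $x$ or $\D$. Call this payment
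$u_x(\y)$ when it reports as the equilibrium prescribes for value $x$. Let
$V_x=\E_{\y\sim\D^x}u_x(\y)$ and $m=\max_{x,\y}u_x(\y)$, so that $V_x\le m$.

All point masses lie outside the model, so the source can secure $m$ with either
value. Therefore $V_1=V_2=m$. Since $\D^2$ has full support, $u_2$ is identically
$m$, and so $\E_{\y\sim\D^1}u_2(\y)=V_1$. This is the first assertion. The second
follows because, under $\sigma_c$, the same misreport is strictly worse by the
source's step in the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Applications}

We close by applying Theorem~\ref{thm:main}(b) to the original mechanism $M_0$.

\subsection{Networks where the original mechanism is strict}

A decoy must have positive probability, so point masses admit none. This covers
the noiseless location networks of \citet{MEBKR} whenever they are identifiable.
For these, Theorem~\ref{thm:main} and Proposition~\ref{prop:choice}(ii) give both
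original claims for $M_0$ with the logarithmic score, even in the unrestricted
game.

Suppose instead that every $\D_{ij}$ has full support. Summing \eqref{eq:decoy}
over $t$ gives $\lambda=\D_i(b)/\D_i(a)$. Thus $b\ne a$ is a decoy for $a$
exactly when $\D_j(\cdot\mid b)=\D_j(\cdot\mid a)$ for every $j\ne i$. For $n=2$,
Assumption~\ref{ass} rules this out, and $\sigma_c$ is strict in the reporting
game of $M_0$.

\subsection{Networks where it is not}\label{sec:fail}

The parity network satisfies Assumption~\ref{ass}, since flipping $y_i$ reverses
the bias in the parity of the other two bits. But every $\D_{ij}$ is uniform, so
each signal is a decoy for the other, with $\lambda=1$.

With two observers, zero probabilities can have the same effect. Let $L_1$ and
$L_2$ be distinct singletons whose distributions both have support
$\{(0,0),(1,0),(1,1)\}$. Assumption~\ref{ass} holds, because for each observer
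one signal determines the partner's signal and the other does not. For
observer~1 and $a=0$, condition \eqref{eq:decoy} involves only $t=0$. So $b=1$ is
a decoy, with $\lambda=\D(1,0)/\D(0,0)$.

Each of these networks is identifiable and has only one selection. By
Theorem~\ref{thm:main}(b), no signal-truthful profile is strict in the reporting
game of $M_0$, while all of them are strict in that of $M_\eps$ for every
$\eps>0$.

\end{document}
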